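\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\Pz}{\mathcal{P}_z}
\newcommand{\loss}{\operatorname{loss}}

\begin{document}

\title{\bf Model Checking for Online Decision-Making: The Price of Trusting a Linear Contextual Bandit}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A linear reward model lets a contextual bandit learn with logarithmic regret, but a policy that trusts the model stops collecting much of the data that could refute it. We ask how much exploration is needed to notice the errors that matter. For two actions, $p$ covariates and rewards of H\"older smoothness $s$, we determine, up to logarithmic factors, the smallest worst-case regret that accumulates before a model check raises an alarm, as a function of the regret allowed under the linear model. The answer changes abruptly at $s=1$. For $s>1$ it is $T^{(p+1)/(4s+p+1)}$. It is attained by greedy least squares with $O(\log T)$ initial random decisions and a residual test beside the decision boundary, and further exploration does not improve it. For $s\le1$ there are three regimes, and a logarithmic budget leaves almost linear regret undetected. Consequently, for $s>1$, one policy has logarithmic regret and normal least squares estimators under a nondegenerate linear model, and the minimax nonparametric regret otherwise. Its root-$T$ interval for the optimal value remains uniformly valid after the check if $s>\max\{1,(p+1)/4\}$, and this threshold cannot be lowered.
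\end{abstract}

\section{Introduction}

Recommendation systems and mobile health programs choose an action for each arriving person from a reward model fitted to earlier arrivals. The contextual bandit is the standard description of this process \citep{woodroofe,tewari}, and a linear model is the usual choice. Such a model is rarely exact, so its user would like to know whether it is good enough. In an offline study one would examine the residuals. Online, the model also decides which rewards are observed. If it underrates an action for some group of people, that group no longer receives the action, and the error produces no residuals. It therefore seems that checking the model requires sustained exploration, which is the expense the model was meant to save.

Existing solutions can be grouped by how far they trust the model. Parametric methods trust it fully. They achieve regret of order $\log T$ over $T$ decisions \citep{gz}, sometimes with no exploration \citep{bbk}. Nonparametric methods assume only smoothness \citep{yz}. With $p$ covariates, smoothness $s$ and a margin condition of exponent one, their minimax regret is $T^{p/(2s+p)}$; see \citet{rz} and \citet{pr} for $s\le1$, and \citet{hkm} for $s>1$, up to logarithms and with regular decision regions. A third group tries to combine the two. Some methods adapt to the size of the approximation error \citep{fgmz,kha}. Others test a small model and move to a larger one \citep{ghosh,fkl,osom}. Their guarantees under a correct linear contextual model are typically of order $\sqrt T$ or larger. There are also strong negative results. \citet{ghosh} showed that policies optimal for linear rewards can have linear regret under sparse deviations, \citet{mz} showed that selection among general policy classes has a polynomial price, and \citet{gmw} showed that adaptation to smoothness is impossible in general, although self-similarity restores it.

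The same division appears in statistical inference. For the $\varepsilon$-greedy policy under a correct linear model, \citet{cls} studied the asymptotic normality of the ordinary least squares (OLS) estimator and of a value estimator, allowing the exploration probability to vanish. Under misspecification they used inverse propensity weights and kept that probability away from zero, as did \citet{gx} for more general estimating equations. The second regime has linear regret even when the model happens to be right. Moreover, the value estimated there by \citet{cls} is that of the least false linear rule, which may be far below the optimal value. The user must choose a regime before seeing any data. We study whether the data can make this choice, and at what cost.

We make three contributions. First, we find the optimal trade-off between exploration and model checking. A policy may raise an alarm at any time. Under a linear model in which each action is best somewhere, it must almost never do so, and its regret must be at most $A$. We show that the smallest achievable worst-case regret before the alarm is $T\,r(T,A)$, up to logarithmic factors, where
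\begin{equation}\label{eq:rate}
r(T,A)=\begin{cases}
T^{-\frac{4s}{4s+p+1}}, & s>1,\\[3pt]
A^{-\frac{p+s}{p}}+(AT)^{-\frac{2s}{3s+p}}+T^{-\frac{4s}{5s+p}}, & 0<s\le1.
\end{cases}
\end{equation}
For $s>1$ the budget does not appear, and the rate is attained by passively monitoring the greedy policy after a short warm-up. For $s\le1$ it is attained by exploring in randomly selected small neighborhoods.

Second, we show that for $s>1$ the user need not choose between parametric and nonparametric regret. Any nonparametric policy can be modified to have $O(\log T)$ regret under the linear model. When $p\ge2$, the regret added under nonlinear models is polynomially smaller than the minimax rate. No self-similarity is assumed, and the rewards may be arbitrarily close to linear. To our knowledge this is the first result of this kind. It is compatible with \citet{gmw}, whose rougher class is at most Lipschitz, and in that range we find the exact polynomial price.

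Third, we show when the linear model's confidence interval for the optimal value survives the check. Inference after a preliminary test usually fails to be uniformly valid \citep{lp}. Here it is valid, for the optimal value over \emph{all} decision rules, once $r(T,A)$ is polynomially smaller than $T^{-1/2}$. Conversely, no valid interval can be shorter than a multiple of $r(T,A)$.

Several ingredients have precedents. Running a greedy policy until a diagnostic fails is the idea of Greedy-First \citep{bbk}, which monitors the design matrix and assumes a correct model. That a deterministic algorithm creates a regression discontinuity at its decision boundary was used by \citet{ny}. That testing a model can be faster than fitting a larger one was used by \citet{fkl}. Binned quadratic tests and random sign alternatives come from minimax testing \citep{ingster,aps}. The lower bound for the term $A^{-(p+s)/p}$ hides a single bump, as in \citet{gmw}.

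Section \ref{sec:setting} defines the problem and the policy. Section \ref{sec:correct} treats the correctly specified model. Section \ref{sec:mis} contains the main theorem and the results on value inference. Section \ref{sec:disc} discusses total regret and remaining questions. All proofs are in the supplementary material that follows the main text.

\section{Problem Setting and Decision Policy}\label{sec:setting}

At each time $t=1,\dots,T$ we observe covariates $z_t\in\Z=[0,1]^p$, choose $a_t\in\{0,1\}$, and observe $y_t=y_t(a_t)$. The triples $(z_t,y_t(0),y_t(1))$ are i.i.d., and
\[
y_t(i)=\phi_i(z_t)+e_t(i),\qquad i=0,1.
\]
The action may depend on $z_t$, past observations and independent randomization. Write $x=(1,z^\top)^\top$, $\tau=\phi_1-\phi_0$ and $a^*(z)=I\{\tau(z)\ge0\}$. We use $|\cdot|$ for the maximum norm of a vector and $\|\cdot\|$ for the supremum norm on $\Z$.

\begin{assumption}\label{as:1}
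The law $\Pz$ of $z_t$ has a density between $f_{\min}>0$ and $f_{\max}$. Given $z_t$, each $e_t(i)$ is centered and $\sigma$-subgaussian.
\end{assumption}

\begin{assumption}\label{as:2}
Let $k=\lceil s\rceil-1$. The partial derivatives of $\phi_0$ and $\phi_1$ of orders $0,\dots,k$ are bounded by $L$, and those of order $k$ are $(s-k)$-H\"older with constant $L$.
\end{assumption}

\begin{assumption}\label{as:3}
The rewards are linear, $\phi_i(z)=x^\top\beta_i$, with $\max_\Z\tau\ge\kappa$ and $\min_\Z\tau\le-\kappa$.
\end{assumption}

Let $\cH$ be the class of instances satisfying Assumptions \ref{as:1} and \ref{as:2}, and let $\cL\subset\cH$ be those that also satisfy Assumption \ref{as:3}. Assumption \ref{as:1} allows binary and heteroscedastic rewards. Assumption \ref{as:3} says that each action is preferable for some people, and plays the role of the diversity condition of \citet{gz}. No margin condition is imposed on $\cH$. For the lower bounds the classes must not be too small, so we take $f_{\min}\le1\le f_{\max}$, $\sigma\ge1$, $0<\kappa\le1/2$ and $L\ge128\kappa$. Constants $c,C>0$ depend only on these quantities, $p$ and $s$, and $T$ is assumed to be large.

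A \emph{monitored policy} is a policy together with a stopping time $\cT$, the alarm, with $\cT=\infty$ if there is no alarm by time $T$. Its regret up to the alarm is
\[
R_T=\E\sum_{t\le\cT\wedge T}|\tau(z_t)|\,I\{a_t\ne a^*(z_t)\}.
\]
It is \emph{$A$-admissible} if $R_T\le A$ and $P(\cT\le T)\le1/T$ for every instance in $\cL$. Our main object is the minimax \emph{undetected regret}
\[
U(T,A)=\inf_{A\text{-admissible}}\ \sup_{\cH}R_T.
\]
Thus a check may overlook a nonlinearity, but it is charged for the reward lost by doing so.

We now describe the policy. Put $\Lambda=\log T$. For dyadic $b$, let $\cQ_b$ be the partition of $\Z$ into cubes of side $b$. The tuning constants $\eta,b_0,K_0,\dots,K_4$ are fixed in Section \ref{sec:conv}.

The first $T_0=\lceil K_0\Lambda\rceil$ actions are fair coin flips. For $t\ge T_0$ we compute the online OLS estimator
\[
\hat\beta_{i,t}=\Big(\sum_{u\le t}I\{a_u=i\}x_ux_u^\top\Big)^{-1}\sum_{u\le t}I\{a_u=i\}x_uy_u,
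\]
with a generalized inverse if necessary. Let $\hat\phi_{i,t}(z)=x^\top\hat\beta_{i,t}$ and $\hat\tau_t=\hat\phi_{1,t}-\hat\phi_{0,t}$. The greedy action is $I\{\hat\tau_{t-1}(z_t)\ge0\}$. For $n=T_0,2T_0,4T_0,\dots$, \emph{epoch $n$} consists of rounds $n+1,\dots,2n$. Write $\gamma_t=K_1\sqrt{\Lambda/t}$. The alarm sounds as soon as one of three checks fails.

\begin{enumerate}
\item \emph{Warm-up check, at time $T_0$.} Each action $i$ has been played in each $Q\in\cQ_{b_0}$, and the corresponding mean of $y_t-\hat\phi_{i,T_0}(z_t)$ is at most $\eta$ in absolute value. Also $\|\hat\phi_{i,T_0}\|\le L+1$, $\max\hat\tau_{T_0}\ge3\kappa/4$ and $\min\hat\tau_{T_0}\le-3\kappa/4$.
\item \emph{Drift check, after each round $t$ of epoch $n$.} For both actions, $\|\hat\phi_{i,t}-\hat\phi_{i,n}\|\le\gamma_n$.
\item \emph{Residual check, at the end of epoch $n$.} None of the tests below rejects.
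\end{enumerate}

A residual test takes an action $i$, a family $\cS\subset\cQ_b$, and a set of rounds of the epoch in which $i$ was played. Let $m_Q$ be half the number of these rounds with $z_t\in Q$, rounded down. Let $\bar r_Q$ and $\bar r'_Q$ be the means of the first $m_Q$ and the next $m_Q$ residuals $y_t-\hat\phi_{i,n}(z_t)$ in $Q$. With $J=\#\{Q\in\cS:m_Q\ge1\}$, the test rejects if
\begin{equation}\label{eq:test}
W=\sum_{Q\in\cS:\,m_Q\ge1}m_Q\,\bar r_Q\,\bar r'_Q>K_2\big(\sqrt{J\Lambda}+\Lambda\big).
\end{equation}

\paragraph{The case $s>1$.} Every action after $T_0$ is greedy. For each $i$ and all dyadic $b,w\in[1/T,1]$, we test the slab
\begin{equation}\label{eq:slab}
\cS_{i,b,w}=\{Q\in\cQ_b:\ 2\gamma_n<(2i-1)\hat\tau_n\le w\text{ on }Q\},
\end{equation}
using all rounds of the epoch that fall in it. As long as the drift check passes, the greedy action in these cubes is $i$.

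\paragraph{The case $s\le1$.} Some greedy actions are replaced by probes. Put
\[
A'=\min\{A,\,T^{(s+p)/(5s+p)}\},\quad \bar A=\frac{A'}{K_4\Lambda^2},\quad L'=3L+4,\quad \delta_b=2L'b^s.
\]
The \emph{levels} of epoch $n$ are the dyadic $b\le1$ with $b^s\ge\gamma_n$. Let $\ell_n$ be their number, and set
\[
\nu_b=\min\Big\{\frac{nb^p}{4\ell_n},\frac{K_3\Lambda}{\delta_b^2}\Big\},\qquad
\theta_b=\min\Big\{1,\frac{\bar A\,b^p}{\nu_b\delta_b^2}\Big\}.
\]
Let $\cN_b$ consist of the cubes of $\cQ_b$ that meet $\{|\hat\tau_n|\le8\delta_b\}$. At the start of the epoch, each cube of $\cN_b$ is selected independently with probability $\theta_b$. Each round independently receives at most one label, which is $(b,i)$ with probability $\nu_b/(nb^p)$. These probabilities sum to at most $1/2$. A round with label $(b,i)$ whose covariate lies in a selected cube of level $b$ is a \emph{probe}, and action $i$ is played. All other rounds are greedy. For each $(b,i)$ we use its probes to test the whole family of selected cubes, and also each selected cube alone.

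\section{Inference Under Correctly Specified Model}\label{sec:correct}

We first show that the checks leave a correct linear analysis undisturbed.

\begin{proposition}[Tail bound and false alarm probability]\label{prop:tail}
For every instance in $\cL$, with probability at least $1-1/T$ there is no alarm and $\|\hat\phi_{i,t}-\phi_i\|\le\gamma_t/2$ for $i=0,1$ and all $T_0\le t\le T$.
\end{proposition}

\begin{theorem}[Regret and asymptotic normality under the linear model]\label{thm:lin}
There is a constant $C_0$ such that the policy is $A$-admissible for every $A\ge C_0\log T$. If $s>1$, then for every instance in $\cL$,
\[
\sqrt T(\hat\beta_{i,T}-\beta_i)\overset d\to N(0,\Sigma_i^{-1}\Omega_i\Sigma_i^{-1}),
\]
where $\Sigma_i=\E[I\{a^*(z)=i\}xx^\top]$ and $\Omega_i=\E[I\{a^*(z)=i\}e(i)^2xx^\top]$.
\end{theorem}

This is the limit law of OLS under the oracle policy. With homoscedastic errors it agrees with Theorem 3.1 of \citet{cls} for vanishing exploration. The proof uses standard arguments for greedy policies. The work lies in showing that the same policy is safe when Assumption \ref{as:3} fails.

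\section{Extension to Model Misspecification}\label{sec:mis}

\subsection{Undetected Regret}

Define the error of the fit, the region where it could affect a decision, and its total size there:
\[
G_n=\max_{i}|\phi_i-\hat\phi_{i,n}|,\qquad D_n=\{|\hat\tau_n|\le4G_n\},\qquad \Gamma_n=\int_{D_n}G_n\,d\Pz.
\]
Since $|\tau-\hat\tau_n|\le2G_n$, we have
\begin{equation}\label{eq:D}
|\tau|\le6G_n\ \text{ on }D_n,\qquad |\tau-\hat\tau_n|<|\hat\tau_n|/2\ \text{ outside }D_n.
\end{equation}
Hence the value of the rule $I\{\hat\tau_n\ge0\}$ is within $6\Gamma_n$ of the optimal value.

\begin{proposition}[Guarantee given by a passed check]\label{prop:cert}
Let $A\ge C_0\log T$. For every instance in $\cH$, with probability at least $1-1/T$, every epoch $n$ completed without an alarm satisfies
\[
\Gamma_n\le\rho_n:=\begin{cases}C(\Lambda/n)^{4s/(4s+p+1)},&s>1,\\ C\Lambda^C\,r(n,A'),&s\le1.\end{cases}
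\]
\end{proposition}

The reason for the first case is as follows. The warm-up check bounds the error of the fit by a small constant. Because derivatives are H\"older continuous, the gradient of the error is then small too. Any wrong decision therefore forces an error of comparable size on the decision boundary, and the greedy policy observes each action right up to that boundary. A slab of width $h$ contains about $h^{1-p}$ cubes of side $h$, each with about $nh^p$ observations. The test detects a mean squared error of about $1/(nh^{(p+1)/2})$ in the slab, and extrapolation to the boundary adds $h^{2s}$. Balancing these terms gives the rate.

\begin{theorem}[Minimax undetected regret]\label{thm:main}
For every $s>0$, $p\ge1$ and $C_0\log T\le A\le\infty$,
\[
c\,T\,r(T,A)\le U(T,A)\le C(\log T)^C\,T\,r(T,A),
\]
and the policy of Section \ref{sec:setting} attains the upper bound. For $s>1$ it satisfies, more precisely,
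\begin{equation}\label{eq:smooth}
\sup_\cH R_T\le C\,T^{\frac{p+1}{4s+p+1}}(\log T)^{\frac{4s}{4s+p+1}}.
\end{equation}
If it is tuned for a class of smoothness $s_0>1$, then \eqref{eq:smooth} holds for every $s\ge s_0$ over the members of that class that are $s$-smooth, with $C$ depending on their H\"older constant.
\end{theorem}

For example, take one covariate and a logarithmic budget. With Lipschitz rewards, every check overlooks regret of order $T/(\log T)^2$. With any smoothness above one, the greedy policy overlooks less than $T^{1/3}$. The difference is that a Lipschitz function can rise enough to reverse a decision inside an arbitrarily small region near the boundary where its action is never played.

For $s\le1$, the three terms of \eqref{eq:rate} correspond to different obstacles. The first is a single region that the policy cannot afford to find. The second is a large number of weak deviations, of which it can probe only some. The third remains when all of them are probed, and it dominates once $A\ge T^{(s+p)/(5s+p)}$.

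\subsection{Value Inference}

Let $y_t^*=y_t(a^*(z_t))$. The optimal value over all decision rules is $V=\E y_t^*$. Let $\bar y_T$ and $\hat\zeta_T^2$ be the sample mean and variance of the observed rewards. If there is no alarm, we report
\[
\mathcal I_T=\big[\bar y_T\pm\Phi^{-1}(1-\alpha/2)\,\hat\zeta_T/\sqrt T\big].
\]
Under the linear model with homoscedastic errors, $\operatorname{Var}(y_t^*)$ is the variance in Theorem 3.2 of \citet{cls} for vanishing exploration. So this interval is not widened to allow for misspecification.

\begin{theorem}[Inference for the optimal value after the check]\label{thm:value}
Let $A\ge C_0\log T$.
\begin{enumerate}
\item[(a)] Suppose $r(T,A)=O(T^{-1/2-\epsilon})$ for some $\epsilon>0$. For the policy of Section \ref{sec:setting} and any $v_0>0$,
\[
\limsup_{T\to\infty}\ \sup_{\cH:\ \operatorname{Var}(y^*_t)\ge v_0}P(\text{no alarm and }V\notin\mathcal I_T)\le\alpha.
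\]
For such instances in $\cL$, the interval is reported with probability tending to one, its coverage tends to $1-\alpha$, and $\hat\zeta_T^2\to\operatorname{Var}(y_t^*)$ in probability.
\item[(b)] Suppose an $A$-admissible policy and an interval $\mathcal I$ satisfy $P(\text{no alarm and }V\notin\mathcal I)\le0.1$ for all instances in $\cH$ with $\operatorname{Var}(y_t^*)\ge3/4$. Then for some instance in $\cL$, with probability at least $1/2$ there is no alarm and $\mathcal I$ has length at least $c\,r(T,A)$.
\end{enumerate}
\end{theorem}

With logarithmic regret, part (a) applies exactly when $s>\max\{1,(p+1)/4\}$. If $1<s<(p+1)/4$, part (b) with $A=\infty$ rules out root-$T$ intervals for every design, including a fully randomized trial. If $s\le1$, root-$T$ intervals need a polynomial budget. Part (a) provides them when $s>p/3$ and $A$ exceeds both $T^{p/(2p+2s)}$ and $T^{(p-s)/(4s)}$ by a power of $T$.

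\section{Discussions}\label{sec:disc}

\subsection{Regret Bound}

After an alarm it is natural to continue with a nonparametric method. Any such method can be used.

\begin{corollary}[Simultaneous parametric and nonparametric regret]\label{cor:both}
Let $\pi'$ be any policy, and let $R'_T$ be its regret over $T$ rounds at the instance considered. Run the policy of Section \ref{sec:setting}, and start $\pi'$ afresh at the alarm.
\begin{enumerate}
\item[(a)] If $s>1$, the total regret is $O(\log T)$ on $\cL$. At every instance in $\cH$ it is at most $R_T'+CT^{(p+1)/(4s+p+1)}\log T$.
\item[(b)] If $s\le1$ and $A\ge C_0\log T$, the total regret is at most $A+2L$ on $\cL$. At every instance in $\cH$ it is at most
\[
R_T'+C(\log T)^C\big\{T^{p/(2s+p)}+TA^{-(p+s)/p}\big\}.
\]
Conversely, every policy with regret at most $A$ on $\cL$ has regret at least $cTA^{-(p+s)/p}$ at an instance in $\cH$ that satisfies $\Pz(|\tau|\le u)\le Cu$ for all $u>0$.
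\end{enumerate}
\end{corollary}

The exponent $(p+1)/(4s+p+1)$ equals the minimax exponent $p/(2s+p)$ when $p=1$ and is smaller when $p\ge2$. With four covariates and $s=2$, for instance, trying the linear model first adds about $T^{5/13}$ to a worst-case regret of about $T^{1/2}$. For $s\le1$, keeping the minimax rate requires a budget of about $T^{2sp/\{(2s+p)(s+p)\}}$ under the linear model, and this budget suffices.

\subsection{Conclusions and Future Work}

When rewards are smoother than Lipschitz, a short warm-up and the greedy policy's own data suffice to check the linear model at the best possible rate. A passed check certifies the decisions and the value. It does not certify that the fitted coefficients are close to the least false parameters at the root-$T$ rate, because these depend on regions where an action is no longer played.

Several questions remain. Our bounds match only up to logarithmic factors. The policy uses the horizon and bounds on the class, and we have neither optimized its constants nor studied it numerically. Assumption \ref{as:3} excludes linear models in which one action is always better. Clear dominance is easy to add: if the warm-up residuals and norms pass their checks and $|\hat\tau_{T_0}|\ge3\kappa/4$ everywhere, then \eqref{eq:coarse} below shows that one may commit to the better action. Near ties, and boundaries that barely meet $\Z$, are not covered. More than two actions, and nonlinear working models, are also left for future work.

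\bigskip
\begin{center}{\large\bf SUPPLEMENTARY MATERIAL}\end{center}
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}

\section{Proof of Main Results}

\subsection{Conventions and Constants}\label{sec:conv}

An event holds \emph{with high probability} if it fails with probability at most $CT^{-q}$, where $q=3+p/\min(s,1)$. We take $K_1\ge1$, so $\gamma_n\ge T^{-1/2}$ and $\ell_n\le C\Lambda$. There are then at most $C\Lambda^3T^{p/(2s)}$ residual tests, and union bounds over all tests and times cost $o(1/T)$. The notation $X\lesssim Y$ means $X\le C\Lambda^CY$.

Put $B=2L+4$. An affine function $\Delta$ is \emph{regular} if $\|\Delta\|\le B$, $\max\Delta\ge\kappa/2$ and $\min\Delta\le-\kappa/2$. The $\ell_1$ norm of its slope equals $\max\Delta-\min\Delta\in[\kappa,2B]$. Thus it is $2B$-Lipschitz, and
\begin{equation}\label{eq:margin}
\operatorname{vol}\{z\in\Z:|\Delta(z)|\le u\}\le2pu/\kappa.
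\end{equation}
For $i=0,1$ there is also a cube $B_i(\Delta)\subset\Z$ of side $\kappa/(8B)$ on which $(2i-1)\Delta\ge\kappa/4$.

We choose the constants in the order $\eta,b_0,K_1,K_0,K_2,K_3,K_4$. Take $\eta\le\kappa/8$. If $s>1$ and $g$ is $\phi_i$ minus an affine function, the mean value theorem gives
\[
\|\partial_jg\|\le2\|g\|/u+pL\,u^{\min(s,2)-1},\qquad0<u\le1/2.
\]
For $s>1$ we can therefore decrease $\eta$ so that, for all such $g$,
\begin{equation}\label{eq:interp}
\|g\|\le3\eta\quad\Longrightarrow\quad g\text{ is }(\kappa/16)\text{-Lipschitz}.
\end{equation}
Choose a dyadic $b_0$ so that $\phi_i$ minus any affine function bounded by $L+1$ oscillates by at most $\eta/2$ on each cube of $\cQ_{b_0}$. The constants $K_j$ are taken large as required below. In particular, $K_0$ is so large that $4\gamma_{T_0}\le\eta$.

The sum of $\gamma_n$ over epochs is at most $4\gamma_{T_0}$. So if there is no alarm by time $n$, then $\|\hat\phi_{i,n}-\hat\phi_{i,T_0}\|\le\eta$, $\|\hat\phi_{i,n}\|\le L+2$, and $\hat\tau_n$ is regular.

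Let $E_0$ be the event that, for each $i$ and $Q\in\cQ_{b_0}$, action $i$ is played in $Q$ during the warm-up and the mean of the corresponding errors is at most $\eta/2$ in absolute value. Chernoff bounds for the counts and then for the errors show that $E_0$ holds with high probability when $K_0$ is large. On $E_0$, a passed warm-up check implies
\begin{equation}\label{eq:coarse}
\|\phi_i-\hat\phi_{i,T_0}\|\le2\eta,
\end{equation}
and hence $\|G_n\|\le3\eta$ if there is no alarm by time $n$.

Suppose $s\le1$ and there is no alarm by time $n$. Since $2Bb\le\delta_b$, we have $|\hat\tau_n|\le9\delta_b$ on the cubes of $\cN_b$, so $|\cN_b|\le C\delta_bb^{-p}$ by \eqref{eq:margin}. Given the history at time $n$,
\begin{equation}\label{eq:probes}
\E(\text{number of level $b$ probes in epoch }n)\le C\theta_b|\cN_b|\nu_b\le C\bar A/\delta_b.
\end{equation}

Finally, we explain how the tests are analyzed despite the adaptive sampling. Condition on a history with no alarm by time $n$, and on the selected cubes. Compute \eqref{eq:test} from the potential residuals $y_t(i)-\hat\phi_{i,n}(z_t)$ of the rounds that fall in $\cS$ and, if $s\le1$, have the required label. This statistic is built from i.i.d.\ rounds, and it equals the observed statistic whenever the drift checks of the epoch pass. Lemma \ref{lem:test} applies to it with
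\[
\mu_Q=\E\{\phi_i(z)-\hat\phi_{i,n}(z)\mid z\in Q\},
\]
and with $\nu=nb^p$ if $s>1$, or $\nu=\nu_b$ if $s\le1$.

\subsection{Proof of Proposition \ref{prop:tail}}

Let the policy run to time $T$, ignoring alarms. Write
\[
\hat\Sigma_{i,t}=\sum_{u\le t}I\{a_u=i\}x_ux_u^\top,\qquad M_{i,t}=\sum_{u\le t}I\{a_u=i\}x_ue_u(i).
\]
The coordinates of $M_{i,t}$ are martingales with conditionally $\sigma$-subgaussian increments. Thus $\E|M_{i,t}|^2\le Ct$, and $|M_{i,t}|\le C\sqrt{t\Lambda}$ with high probability.

The function $\tau$ is regular. Let $I_u$ indicate that $z_u\in B_i(\tau)$ and that round $u$ is either a warm-up round with action $i$ or a later round with no label. The matrices $I_ux_ux_u^\top$ are independent and bounded, and their means have smallest eigenvalue at least $2c$. By Hoeffding's inequality, $\lambda_{\min}(\sum_{u\le t}I_ux_ux_u^\top)\ge ct$ with high probability for each $t\ge T_0$ when $K_0$ is large. Here $c$ does not depend on $K_0$.

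On these events we argue by induction on $t\ge T_0$. If the claimed bound holds at times $T_0,\dots,t-1$, then the fitted contrasts at those times are within $\gamma_{T_0}<\kappa/4$ of $\tau$. Every greedy action taken in $B_i(\tau)$ up to time $t$ is therefore $i$. Hence
\begin{equation}\label{eq:ols}
\lambda_{\min}(\hat\Sigma_{i,t})\ge ct,\qquad\|\hat\phi_{i,t}-\phi_i\|\le C|M_{i,t}|/t\le\gamma_t/2,
\end{equation}
where the last inequality fixes $K_1$. Together with $E_0$, this shows that the warm-up and drift checks pass. It also gives $|\mu_Q|\le\gamma_n$ in every residual test. Lemma \ref{lem:test}(a) and a union bound finish the proof. \qed

\subsection{Proof of Theorem \ref{thm:lin}}

The greedy action is wrong only where $|\tau|\le\|\hat\tau_{t-1}-\tau\|$. By \eqref{eq:margin}, its conditional expected regret is at most $C\|\hat\tau_{t-1}-\tau\|^2$. By \eqref{eq:ols} and $\E|M_{i,t}|^2\le Ct$, the warm-up and greedy rounds contribute at most $CT_0+C\sum_{t\le T}1/t+2L\le C\Lambda$.

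When $\|\hat\tau_n-\tau\|\le\gamma_n$, a level $b$ probe costs at most $10\delta_b$. By \eqref{eq:probes}, these probes together cost at most $C\bar A\Lambda^2$, which is at most $A/2$ for large $K_4$. This proves admissibility.

For $s>1$, the expected number of rounds with $a_t\ne a^*(z_t)$ is at most $T_0+1+C\sum_{t\le T}\gamma_t=o(T)$. Thus $\hat\Sigma_{i,T}/T\to\Sigma_i$ in probability, and the martingale
\[
M_{i,T}-\sum_{t\le T}I\{a^*(z_t)=i\}x_te_t(i)
\]
has second moment $o(T)$. The i.i.d.\ central limit theorem gives the result. \qed

\subsection{Proof of Proposition \ref{prop:cert}}

We work on $E_0$ and on the events of Lemma \ref{lem:test} for all tests. Fix an epoch $n$ completed without an alarm, and put $g_i=\phi_i-\hat\phi_{i,n}$.

\paragraph{The case $s>1$.} By \eqref{eq:coarse} and \eqref{eq:interp}, $G_n$ is $(\kappa/16)$-Lipschitz. With $H=\{z\in\Z:\hat\tau_n(z)=0\}$, Lemma \ref{lem:boundary} gives
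\[
\Gamma_n\le C\int_H(g_0^2+g_1^2)\,dS.
\]
Choose a dyadic $b$ with $b\le(\Lambda/n)^{2/(4s+p+1)}<2b$. Let $h=mb$, with $m$ as in Lemma \ref{lem:trace}, and choose a dyadic $w\in[Bh,2Bh)$. Since $2/(4s+p+1)<1/2$, we have $w\le1$ and $\kappa h/4>2\gamma_n$ once $n/\Lambda$ exceeds a constant. For smaller $n$ the proposition is trivial, because $\Gamma_n\le C$.

The family $\cS_{i,b,w}$ now contains all cubes used in Lemma \ref{lem:trace}. It has at most $Ch^{1-p}$ members by \eqref{eq:margin}. Lemma \ref{lem:trace} and Lemma \ref{lem:test}(b) give
\[
\int_Hg_i^2\,dS\le C\Big\{h^{2s}+\frac{\Lambda}{nh^{(p+1)/2}}+\frac{\Lambda}{n^2h^{p+1}}\Big\}\le C(\Lambda/n)^{\frac{4s}{4s+p+1}}.
\]
If the policy is tuned for $s_0\in(1,s]$, then \eqref{eq:interp} still holds and the tests \eqref{eq:slab} still cover all scales. The argument therefore applies without change.

\paragraph{The case $s\le1$.} Each $g_i$ is bounded by $L'$ and is $s$-H\"older with constant $L'$. The smallest level has $\delta_b\le C\gamma_n$. By \eqref{eq:margin}, the points of $D_n$ where $G_n$ is at most this value contribute at most $C\gamma_n^2$ to $\Gamma_n$.

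For any other $z\in D_n$ there is a level $b$ with $\delta_b<G_n(z)\le2\delta_b$. The cube $Q\in\cQ_b$ containing $z$ belongs to $\cN_b$, and $|\mu_Q|\ge\delta_b/2$ for one of the actions. Call a cube of $\cN_b$ with this property \emph{bad} for that action, and let $N_{b,i}$ count the bad cubes. Then
\begin{equation}\label{eq:levels}
\Gamma_n\le C\gamma_n^2+C\sum_{b,i}X_{b,i},\qquad X_{b,i}=\delta_bb^pN_{b,i}\le C\delta_b^2.
\end{equation}

Fix $(b,i)$ and drop the subscripts. Put
\[
k=\theta\delta b^{-p}=\min\{\delta b^{-p},\ \bar A/(\nu\delta)\},
\]
so that $X=\delta^2\theta N/k$. Let $N'$ be the number of selected bad cubes. By Chernoff bounds, with high probability at most $C(k+\Lambda)$ cubes are selected and $\theta N\le2N'+C\Lambda$. We work on these events too, and distinguish three cases.

(i) Suppose $\nu=K_3\Lambda/\delta^2$. For large $K_3$ we have $\nu\ge1$, and the single-cube tests give $\mu_Q^2\le C\Lambda/\nu<\delta^2/4$ for all selected cubes. Hence $N'=0$. If $\theta=1$, then $X=0$. Otherwise $b^p<K_3\Lambda/\bar A$ and $k=\bar A\delta/(K_3\Lambda)$, so
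\[
X\lesssim\delta/\bar A\lesssim\bar A^{-(p+s)/p}.
\]

(ii) Suppose $\nu<K_3\Lambda/\delta^2$ and $k<1$. Since $\delta b^{-p}\ge1$, we have $\bar A<\nu\delta<K_3\Lambda/\delta$. Hence $X\le C\delta^2\lesssim\bar A^{-2}$.

(iii) Suppose $\nu<K_3\Lambda/\delta^2$ and $k\ge1$. Then $\nu=nb^p/(4\ell_n)$. The test of the whole family gives $\delta^2N'\lesssim\sqrt k/\nu+1/\nu^2$. Put $u=1/(\nu\sqrt k)$. As $\delta^2/k\lesssim1/(\nu k)\le u$, we obtain $X\lesssim u+u^2$. Since also $X\le C\delta^2\le C$, it follows that $X\lesssim\min\{b^{2s},u\}$. If $k=\delta b^{-p}$, this gives
\[
X\lesssim\min\{b^{2s},\,n^{-1}b^{-(p+s)/2}\}\le n^{-4s/(5s+p)}.
\]
If $k=\bar A/(\nu\delta)$, then, because $p\ge s$, it gives
\[
X\lesssim\min\{b^{2s},\,(\bar An)^{-1/2}b^{-(p-s)/2}\}\le(\bar An)^{-2s/(3s+p)}.
\]

Recall that $\bar A=A'/(K_4\Lambda^2)$ and $A'\ge1$. In all three cases, therefore, $X\lesssim r(n,A')$. Also $\gamma_n^2\lesssim1/n\le r(n,A')$. Summing over the $O(\Lambda)$ levels in \eqref{eq:levels} completes the proof. \qed

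\subsection{Proof of Theorem \ref{thm:main}}

\paragraph{Upper bound.} The first $2T_0$ rounds cost at most $C\Lambda$. Consider an epoch $n\ge2T_0$, and condition on a history with no alarm by time $n$ and with $\Gamma_{n/2}\le\rho_{n/2}$. By Proposition \ref{prop:cert}, the remaining histories with no alarm contribute at most $2L$ to the total regret.

By \eqref{eq:D}, covariates in $D_{n/2}$ cost at most $6\rho_{n/2}$ per round in expectation, whichever actions are taken. Outside $D_{n/2}$, $\tau$ has the sign of $\hat\tau_{n/2}$ and $|\tau|\le2|\hat\tau_{n/2}|$. Up to the alarm, $\|\hat\tau_{t-1}-\hat\tau_{n/2}\|\le5\gamma_n$. A greedy error outside $D_{n/2}$ thus requires $|\hat\tau_{n/2}|\le5\gamma_n$, and such errors cost at most $C\gamma_n^2$ per round by \eqref{eq:margin}. A level $b$ probe outside $D_{n/2}$ costs at most $C\delta_b$. Using \eqref{eq:probes} and $\gamma_n^2\le C\rho_{n/2}$, we get
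\[
R_T\le C\Lambda+C\sum_{\text{epochs }2T_0\le n\le T}n\rho_{n/2}+CA'\,I\{s\le1\}.
\]
For $s>1$ the sum is geometric and gives \eqref{eq:smooth}. The assertion about $s_0$ follows from the corresponding remark in the proof of Proposition \ref{prop:cert}.

For $s\le1$, $n\,r(n,A')$ increases with $n$, and $A'\le T^{(s+p)/(5s+p)}\le T\,r(T,A)$. It remains to note that $r(T,A')\le3r(T,A)$. Indeed, at $A'=T^{(s+p)/(5s+p)}$ the second term of \eqref{eq:rate} equals the third, and the first is no larger because $(p+s)^2\ge4ps$.

\paragraph{Lower bound.} For a rule $d:\Z\to\{0,1\}$, write $\loss(d)=\int|\tau|I\{d\ne a^*\}\,d\Pz$. Include the policy's random seed in its history. Then $a_t=d_t(z_t)$ for a rule $d_t$ determined by the history before time $t$, and $R_T=\E\sum_{t\le\cT\wedge T}\loss(d_t)$.

Take $P_0$, $P_\omega$, their mixture $\bar P$, and $\rho$ from Lemma \ref{lem:alt}. Let $F$ be the event of no alarm, and let $Y=\sum_{t\le\cT\wedge T}\loss_0(d_t)$. On $F$ we have $\sum_{t\le T}\loss_\omega(d_t)\ge(T\rho-Y)_+$ for every $\omega$. Therefore
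\[
2\sup_\cH R_T\ge\int_FY\,dP_0+\int_F(T\rho-Y)_+\,d\bar P\ge T\rho\,\{P_0(F)-\mathrm{TV}(P_0,\bar P)\}\ge T\rho/2.
\]
Since $\rho\ge c\,r(T,A)$, the proof is complete. \qed

\subsection{Proof of Theorem \ref{thm:value}}

(a) All bounds below are uniform over the stated class. Instances with $P(\text{no alarm})\le1/T$ need no further argument. For any other instance there is an outcome with no alarm on which the conclusion of Proposition \ref{prop:cert} holds. Its last completed epoch has $n>T/4$, so $\Gamma_n=o(T^{-1/2})$. By \eqref{eq:D} and \eqref{eq:margin},
\[
\Pz(|\tau|\le u)\le\Pz(|\hat\tau_n|\le2u)+\Pz(D_n\cap\{G_n>u/2\})\le Cu+2\Gamma_n/u.
\]
The left side is a nonrandom property of the instance. With $u=T^{-1/4}$ it is $O(T^{-1/4})$. Theorem \ref{thm:main} gives $R_T=o(\sqrt T)$. Hence the expected number of rounds $t\le\cT\wedge T$ with $a_t\ne a^*(z_t)$ is at most
\[
T\,\Pz(|\tau|\le u)+R_T/u=O(T^{3/4}).
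\]
Now write
\[
\sum_{t\le\cT\wedge T}(y_t-y_t^*)=-\sum_{t\le\cT\wedge T}|\tau(z_t)|I\{a_t\ne a^*(z_t)\}+\sum_{t\le\cT\wedge T}\{e_t(a_t)-e_t(a^*(z_t))\}.
\]
The first sum on the right has mean $o(\sqrt T)$. The second is a stopped martingale with second moment $O(T^{3/4})$. Similarly, $\E\sum_{t\le\cT\wedge T}|y_t^2-y_t^{*2}|=O(T^{3/4})$. On the event of no alarm, therefore, $\bar y_T$ differs from the sample mean of the $y_t^*$ by $o_P(T^{-1/2})$, and $\hat\zeta_T^2$ differs from their sample variance by $o_P(1)$.

The $y_t^*$ are i.i.d., with bounded fourth moments and variance at least $v_0$. Their studentized mean is thus asymptotically standard normal, uniformly over the class. This proves the first claim, and Proposition \ref{prop:tail} gives the rest.

(b) Use Lemma \ref{lem:alt}, and let $F$ be the event of no alarm. We have $P_0(F,\,V_0\in\mathcal I)\ge0.9-1/T$. Since every $V_\omega\ge V_0+\rho$, we also have $\bar P(F,\,\sup\mathcal I<V_0+\rho)\le0.1$, so this event has $P_0$-probability at most $0.35$. With $P_0$-probability at least $0.55-1/T$, there is therefore no alarm and $\mathcal I$ has length at least $\rho$. \qed

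\subsection{Proof of Corollary \ref{cor:both}}

The rounds after the alarm are independent of the past, so they cost at most $R_T'$. On $\cL$ they cost at most $2LT\cdot P(\cT\le T)\le2L$. Part (a) now follows from Theorems \ref{thm:lin} and \ref{thm:main}.

For (b), the third term of \eqref{eq:rate} is at most $T^{-2s/(2s+p)}$. The second is a weighted geometric mean of $A^{-2}$ and $T^{-2s/(2s+p)}$, and $A^{-2}\le A^{-(p+s)/p}$. This gives the upper bound.

For the converse, regard the policy as one that never raises an alarm. Apply the lower bound argument of Theorem \ref{thm:main} to the single-bump construction in Lemma \ref{lem:alt}. In both instances involved, $\tau$ agrees at each point with one of at most $C$ affine functions, each of which has a slope coordinate of absolute value at least $2\kappa$. This gives the margin condition. \qed

\section{Technical Results}

\begin{lemma}[Residual test]\label{lem:test}
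Each of $n\ge2$ i.i.d.\ rounds is assigned to at most one of $N$ cubes. Cube $Q$ has probability $p_Q$, where $f_{\min}\nu\le np_Q\le f_{\max}\nu$. Given assignment to $Q$, the residual has mean $\mu_Q$, with $|\mu_Q|\le B$, and is $C$-subgaussian after centering. If $K_2$ is large, then with high probability:
\begin{enumerate}
\item[(a)] if $\max_Q|\mu_Q|\le\gamma_n$, the test \eqref{eq:test} does not reject;
\item[(b)] if it does not reject, then $\sum_Q\mu_Q^2\le C\Lambda(\sqrt N/\nu+1/\nu^2)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Condition on the assignments, and put $\Psi=\sum_Qm_Q\mu_Q^2$. For $m_Q\ge1$, the variables $\xi_Q=\sqrt{m_Q}(\bar r_Q-\mu_Q)$ and $\xi_Q'=\sqrt{m_Q}(\bar r'_Q-\mu_Q)$ are independent, centered and $C$-subgaussian. Moreover,
\[
W-\Psi=\sum_Q\sqrt{m_Q}\,\mu_Q(\xi_Q+\xi_Q')+\sum_Q\xi_Q\xi_Q'.
\]
The first sum is $C\sqrt\Psi$-subgaussian. The second has $J$ independent centered subexponential terms. By the subgaussian tail bound and Bernstein's inequality, with high probability
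\begin{equation}\label{eq:W}
|W-\Psi|\le\Psi/2+C(\sqrt{J\Lambda}+\Lambda).
\end{equation}
In case (a), $\Psi\le n\gamma_n^2=K_1^2\Lambda$. So (a) holds for large $K_2$.

For (b), let $n_Q$ be the count in $Q$. Multinomial counts are negatively associated \citep{jp}. In particular, $\E\prod_Qf_Q(n_Q)\le\prod_Q\E f_Q(n_Q)$ for nonnegative functions that are all nondecreasing or all nonincreasing. Since $P(n_Q\ge2)\le C\min(1,\nu^2)$, Markov's inequality for $e^J$ gives, with high probability,
\begin{equation}\label{eq:J}
J\le C\{N\min(1,\nu^2)+\Lambda\}.
\end{equation}

Next we claim that $\E e^{-m_Q}\le\exp\{-c\min(\nu,\nu^2)\}$. If $np_Q\ge4$, then $m_Q\ge(n_Q-1)/2$ gives
\[
\E e^{-m_Q}\le\exp\{1/2-(1-e^{-1/2})np_Q\}\le e^{-np_Q/4}.
\]
If $np_Q<4$, the claim follows from $P(m_Q\ge1)\ge(1-e^{-\lfloor n/2\rfloor p_Q})^2\ge c(np_Q)^2$.

By Jensen's inequality, $\E e^{-vm_Q}\le(\E e^{-m_Q})^v$ for $0\le v\le1$. Taking $v=\mu_Q^2/B^2$ and using negative association gives $\E e^{-\Psi/B^2}\le\exp\{-c\min(\nu,\nu^2)\sum_Q\mu_Q^2\}$. Hence, with high probability,
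\[
c\min(\nu,\nu^2)\sum_Q\mu_Q^2\le\Psi+C\Lambda.
\]
If the test does not reject, \eqref{eq:W} and \eqref{eq:J} give $\Psi\le C\Lambda\{\sqrt N\min(1,\nu)+1\}$. This proves (b).
\end{proof}

In the next two lemmas, $\Delta$ is regular, $H=\{z\in\Z:\Delta(z)=0\}$, and $S$ is surface measure on $H$, or counting measure if $p=1$.

\begin{lemma}[Reduction to the decision boundary]\label{lem:boundary}
If $G\ge0$ is $(\kappa/16)$-Lipschitz, then $\int_{\{|\Delta|\le4G\}}G\,d\Pz\le C\int_HG^2\,dS$.
\end{lemma}

\begin{proof}
By symmetry it suffices to treat $\{\Delta\ge0\}$. Fix $z_0\in\Z$ with $\Delta(z_0)=-\kappa/2$. For $z\in\Z$ with $\Delta(z)\ge0$, the segment from $z_0$ to $z$ meets $H$ at one point $\xi$, and
\[
z=\xi+v(\xi-z_0),\qquad v=2\Delta(z)/\kappa\in[0,2B/\kappa].
\]
In these coordinates $dz=d_0(1+v)^{p-1}\,dv\,dS(\xi)$, where $d_0\le\sqrt p$ is the Euclidean distance from $z_0$ to the hyperplane. Since $|z-\xi|\le v$, we have $G(z)\le G(\xi)+\Delta(z)/8$. If $\Delta(z)\le4G(z)$, it follows that $G(z)\le2G(\xi)$ and $v\le16G(\xi)/\kappa$. Integrating over $v$ and then $\xi$ proves the claim.
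\end{proof}

\begin{lemma}[Boundary values from one-sided cell means]\label{lem:trace}
Let $s>1$, let $g$ be $\phi_i$ minus an affine function, and put $\mu_Q=\E\{g(z)\mid z\in Q\}$. There is a constant $m\ge1$ such that, for dyadic $b$ with $h=mb\le1$,
\[
\int_Hg^2\,dS\le C\Big(h^{p-1}\sum_Q\mu_Q^2+h^{2s}\Big).
\]
The sum is over the $Q\in\cQ_b$ on which $\kappa h/4\le(2i-1)\Delta\le Bh$.
\end{lemma}

\begin{proof}
Fix $\xi\in H$. The map $u\mapsto\xi+h(u-\xi)$ sends $\Z$ to a cube $\Z_\xi\subset\Z$ containing $\xi$, and it multiplies $\Delta$ by $h$. It sends $B_i(\Delta)$ to a cube $B_\xi$ of side $h\kappa/(8B)$ on which $\kappa h/4\le(2i-1)\Delta\le Bh$.

Let $P$ be the Taylor polynomial of $g$ at $\xi$ of degree $\lceil s\rceil-1$. Then $|g-P|\le Ch^s$ on $\Z_\xi$. Let $M=\max_{B_\xi}|P|$, attained at $z^*$. After rescaling, equivalence of norms on polynomials of bounded degree shows that $|P(\xi)|\le CM$ and that $P$ is $(CM/h)$-Lipschitz on $\Z_\xi$. These constants do not depend on $m$.

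For large $m$ the side of $B_\xi$ is at least $2b$, so some $Q\in\cQ_b$ lies in $B_\xi$ and within distance $2b$ of $z^*$ throughout. Increasing $m$ if necessary, $|P-P(z^*)|\le M/2$ on $Q$. Hence $|\mu_Q|\ge M/2-Ch^s$, and
\[
g(\xi)^2=P(\xi)^2\le C(\mu_Q^2+h^{2s}).
\]
A given $Q$ can serve only points $\xi$ within distance $h$ of it, and these have surface measure at most $Ch^{p-1}$. Integrating over $H$ finishes the proof.
\end{proof}

\begin{lemma}[Undetectable alternatives]\label{lem:alt}
Fix an $A$-admissible policy with $A\ge1$. There are an instance in $\cL$, finitely many instances in $\cH$ indexed by $\omega$, and a number $\rho\ge c\,r(T,A)$ with the following properties. Write $P_0$ and $P_\omega$ for the laws of the history up to $\cT\wedge T$, and $\bar P$ for the uniform mixture of the $P_\omega$. Then
\begin{enumerate}
\item[(i)] $\mathrm{TV}(P_0,\bar P)\le1/4$;
\item[(ii)] $\loss_0(d)+\loss_\omega(d)\ge\rho$ for every rule $d$ and every $\omega$;
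\item[(iii)] $V_\omega\ge V_0+\rho$ for every $\omega$.
\end{enumerate}
All these instances have $\operatorname{Var}(y_t^*)\ge3/4$.
\end{lemma}

\begin{proof}
Let $z$ be uniform, write $z^{(1)}$ for its first coordinate, and let the rewards take values $\pm1$. In every instance $\phi_1(z)=\tau_0(z):=2\kappa(z^{(1)}-1/2)$. Under $P_0$, $\phi_0=0$. Under $P_\omega$, $\phi_0=\sum_j\omega_j\psi_j$ with $\omega_j=\pm1$. The functions $\psi_j$ are supported on disjoint cubes $Q_j$ of side $h$, and $|\psi_j|\le\delta\le1/2$. All mean rewards lie in $[-1/2,1/2]$, which gives the variance bound. Let $N_j$ count the rounds up to $\cT\wedge T$ with $a_t=0$ and $z_t\in Q_j$.

\emph{An information bound.} The policy's contribution to the likelihood does not depend on $\omega$. Under the uniform prior the signs are therefore independent given the history, and the posterior mean of $\omega_j$ at time $t$ is $\tanh Z_{j,t}$, where
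\[
Z_{j,t}=\sum_{u\le t\wedge\cT}I\{a_u=0\}\,y_u\operatorname{artanh}\psi_j(z_u).
\]
Under $P_0$ this is a martingale with $\E_0Z_{j,t}^2\le2\delta^2\E_0N_j$. The Kullback--Leibler divergence of a fair sign from a sign with mean $v$ is $-\frac12\log(1-v^2)$, which is at most $v^2$ for $|v|\le1/2$. By the chain rule and the independence of $z_t$ from the past,
\begin{equation}\label{eq:kl}
\mathrm{KL}(P_0,\bar P)\le\delta^2\sum_j\sum_{t\le T}\E_0\big[I\{z_t\in Q_j\}Z_{j,t-1}^2\big]\le2\delta^4\,Th^p\sum_j\E_0N_j.
\end{equation}
For the single alternative $\phi_0=\psi_j$, the chain rule gives the bound $\delta^2\E_0N_j$ instead. By Pinsker's inequality, a divergence of at most $1/8$ implies (i).

For (ii) it is enough that
\begin{equation}\label{eq:sep}
\int\min(|\tau_0|,|\tau_\omega|)\,I\{\tau_0\tau_\omega<0\}\,dz\ge\rho.
\end{equation}
In every construction below, $\int_{\{\tau_0<0\}}\psi_j\,dz=0$. The rule $I\{\tau_0\ge0\}$ then has value $V_0$ under each $P_\omega$, so (iii) follows by applying (ii) to this rule.

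\emph{Bumps on the boundary, for $s>1$.} Fix a smooth $\psi$ supported in $(-1/2,1/2)^p$, with $|\psi|\le1$, $\psi=1$ on $[-1/8,1/8]^p$, and $\int_{\{u^{(1)}<0\}}\psi\,du=0$. For dyadic $h$, tile $\{|z^{(1)}-1/2|\le h/2\}$ by $h^{1-p}$ cubes with centers $\xi_j$. Put $\psi_j(z)=\delta\psi((z-\xi_j)/h)$ with $\delta=c_1h^s$. Choose $c_1$ so small that Assumption \ref{as:2} holds and $\delta\le\kappa h/4$.

Where $\psi_j=\delta$ and $\delta/3\le\omega_j\tau_0\le2\delta/3$, the two contrasts have opposite signs and absolute values at least $\delta/3$. These sets have total volume at least $c\delta$, so \eqref{eq:sep} holds with $\rho=ch^{2s}$. Since $\sum_j\E_0N_j\le Th$, the bound \eqref{eq:kl} is at most $CT^2h^{4s+p+1}$. A small multiple of $T^{-2/(4s+p+1)}$, rounded down to a dyadic number, is a suitable $h$.

\emph{Bumps beside the boundary, for $s\le1$.} On $[0,1]^p$ define
\[
\chi(u)=\big\{1-8\operatorname{dist}(u,[1/8,3/8]^p)\big\}_+,\qquad\psi(u)=\chi(u)-\chi\big(u-(1/2,0,\dots,0)\big),
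\]
with distance in the maximum norm. Then $\psi$ is $8$-Lipschitz and vanishes on the boundary. It equals $1$ on one cube of side $1/4$ and $-1$ on another.

For small dyadic $h$, put $w=h\lceil h^{s-1}\rceil\in[h^s,2h^s]$ and $\delta=8\kappa w$. Tile $\{w\le z^{(1)}-1/2\le2w\}$ by $w/h^p$ cubes, and let $\psi_j$ be $\delta\psi$ rescaled to $Q_j$. Any signed sum of these functions has increments at most
\[
8\delta\min\{1,|z-z'|/h\}\le128\kappa|z-z'|^s,
\]
so Assumption \ref{as:2} holds. On this slab $\delta/4\le\tau_0\le\delta/2$, and action $0$ is suboptimal under $P_0$. Admissibility gives
\[
\sum_j\E_0N_j\le\min\{Tw,\ 4A/\delta\}.
\]
For either sign, a perturbed cube contributes at least $c\delta h^p$ to the integral in \eqref{eq:sep}.

If all cubes receive random signs, we may take $\rho=ch^{2s}$, and \eqref{eq:kl} is at most
\[
C\min\{T^2h^{5s+p},\ ATh^{3s+p}\}.
\]
Taking $h$ to be a small multiple of $\max\{T^{-2/(5s+p)},(AT)^{-1/(3s+p)}\}$ yields the second and third terms of \eqref{eq:rate}.

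\emph{A single bump, for $s\le1$ and $A<\infty$.} In the same slab, some cube has $\E_0N_j\le4Ah^p/(\delta w)$. Use the single alternative $\phi_0=\psi_j$. Its divergence is at most $32\kappa Ah^p$, and we may take $\rho=ch^{s+p}$. Taking $h$ to be a small multiple of $A^{-1/p}$ yields the first term of \eqref{eq:rate}. For $s\le1$, the construction corresponding to the largest of the three terms proves the lemma.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Arias-Castro et~al.(2018)]{aps}
Arias-Castro, E., Pelletier, B., and Saligrama, V. (2018). Remember the curse of dimensionality: The case of goodness-of-fit testing in arbitrary dimension. \emph{Journal of Nonparametric Statistics}, 30.

\bibitem[Bastani et~al.(2021)]{bbk}
Bastani, H., Bayati, M., and Khosravi, K. (2021). Mostly exploration-free algorithms for contextual bandits. \emph{Management Science}, 67.

\bibitem[Chatterji et~al.(2020)]{osom}
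Chatterji, N.~S., Muthukumar, V., and Bartlett, P.~L. (2020). OSOM: A simultaneously optimal algorithm for multi-armed and linear contextual bandits. In \emph{AISTATS}.

\bibitem[Chen et~al.(2021)]{cls}
Chen, H., Lu, W., and Song, R. (2021). Statistical inference for online decision making: In a contextual bandit setting. \emph{Journal of the American Statistical Association}, 116. arXiv:2010.07283.

\bibitem[Foster et~al.(2020)]{fgmz}
Foster, D.~J., Gentile, C., Mohri, M., and Zimmert, J. (2020). Adapting to misspecification in contextual bandits. In \emph{NeurIPS}.

\bibitem[Foster et~al.(2019)]{fkl}
Foster, D.~J., Krishnamurthy, A., and Luo, H. (2019). Model selection for contextual bandits. In \emph{NeurIPS}.

\bibitem[Ghosh et~al.(2017)]{ghosh}
Ghosh, A., Chowdhury, S.~R., and Gopalan, A. (2017). Misspecified linear bandits. In \emph{AAAI}.

\bibitem[Goldenshluger and Zeevi(2013)]{gz}
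Goldenshluger, A. and Zeevi, A. (2013). A linear response bandit problem. \emph{Stochastic Systems}, 3.

\bibitem[Guo and Xu(2025)]{gx}
Guo, Y. and Xu, Z. (2025). Statistical inference for misspecified contextual bandits. arXiv:2509.06287.

\bibitem[Gur et~al.(2022)]{gmw}
Gur, Y., Momeni, A., and Wager, S. (2022). Smoothness-adaptive contextual bandits. \emph{Operations Research}, 70.

\bibitem[Hu et~al.(2022)]{hkm}
Hu, Y., Kallus, N., and Mao, X. (2022). Smooth contextual bandits: Bridging the parametric and nondifferentiable regret regimes. \emph{Operations Research}, 70.

\bibitem[Ingster and Suslina(2003)]{ingster}
Ingster, Y.~I. and Suslina, I.~A. (2003). \emph{Nonparametric Goodness-of-Fit Testing Under Gaussian Models}. Springer.

\bibitem[Joag-Dev and Proschan(1983)]{jp}
Joag-Dev, K. and Proschan, F. (1983). Negative association of random variables with applications. \emph{The Annals of Statistics}, 11.

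\bibitem[Krishnamurthy et~al.(2021)]{kha}
Krishnamurthy, S.~K., Hadad, V., and Athey, S. (2021). Adapting to misspecification in contextual bandits with offline regression oracles. In \emph{ICML}.

\bibitem[Leeb and P\"otscher(2005)]{lp}
Leeb, H. and P\"otscher, B.~M. (2005). Model selection and inference: Facts and fiction. \emph{Econometric Theory}, 21.

\bibitem[Marinov and Zimmert(2021)]{mz}
Marinov, T.~V. and Zimmert, J. (2021). The Pareto frontier of model selection for general contextual bandits. In \emph{NeurIPS}.

\bibitem[Narita and Yata(2021)]{ny}
Narita, Y. and Yata, K. (2021). Algorithm as experiment: Machine learning, market design, and policy eligibility rules. arXiv:2104.12909.

\bibitem[Perchet and Rigollet(2013)]{pr}
Perchet, V. and Rigollet, P. (2013). The multi-armed bandit problem with covariates. \emph{The Annals of Statistics}, 41.

\bibitem[Rigollet and Zeevi(2010)]{rz}
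Rigollet, P. and Zeevi, A. (2010). Nonparametric bandits with covariates. In \emph{COLT}.

\bibitem[Tewari and Murphy(2017)]{tewari}
Tewari, A. and Murphy, S.~A. (2017). From ads to interventions: Contextual bandits in mobile health. In \emph{Mobile Health}. Springer.

\bibitem[Woodroofe(1979)]{woodroofe}
Woodroofe, M. (1979). A one-armed bandit problem with a concomitant variable. \emph{Journal of the American Statistical Association}, 74.

\bibitem[Yang and Zhu(2002)]{yz}
Yang, Y. and Zhu, D. (2002). Randomized allocation with nonparametric estimation for a multi-armed bandit problem with covariates. \emph{The Annals of Statistics}, 30.

\end{thebibliography}

\end{document}
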